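# A Linear Integrality Gap for Node-Based Dominating Steiner Formulations with Bounded Right-Hand Sides

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how far the node-based formulation of the Node-Weighted Dominating Steiner Problem due to Bley, Ljubić and Maurer can be strengthened by cutting planes. For $k$ terminals, their separator and lifted partition inequalities follow from valid integer inequalities $a^Ty\ge\beta$ with $\beta\le k-1$.

We consider the relaxation given by *all* valid inequalities in the node variables that have integer coefficients, of any size and sign, and right-hand side at most $b$. For nonnegative weights, every $k\ge3$ and every $b\ge1$, we prove that its worst-case integrality gap lies between $(k+3)/4$ and $k-1$. The upper bound needs only node-cut inequalities, and it is exact for $b=1$. Up to an additive $\varepsilon$, the lower bound persists on arbitrarily large $n$-node instances for $b=\lfloor n^\delta\rfloor$, even after $\lfloor\sqrt b\rfloor$ rounds of Chvátal–Gomory cuts. Here $\delta>0$ depends on $k$ and $\varepsilon$.

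## 1 Introduction

An instance of the Node-Weighted Dominating Steiner Problem (NWDSTP) consists of a connected graph $G=(V,E)$ with $n$ nodes, a set $T\subseteq V$ of $k\ge2$ terminals, and node weights $c$, which we assume to be nonnegative. A node set is *feasible* if it induces a connected subgraph and contains, for each terminal, the terminal or one of its neighbors. The task is to find a feasible set of minimum weight.

Bley, Ljubić and Maurer [2] proposed a formulation with one variable per node and no other variables. Such "thin" models have been successful in computations for Steiner trees [11]. They strengthened their formulation by lifted partition inequalities, showed that these describe the dominant of the solution polytope on cycles without adjacent terminals, and suggested looking for further families of valid inequalities. We ask how much such families can achieve in general graphs.

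Integrality gaps are known for particular relaxations of related problems. For $T=V$, Ene, Korula and Vakilian [8] showed that the separator relaxation has gap $O(\log n)$. For the flow relaxation of the Directed Steiner Tree Problem, Zosin and Khuller [17] proved a lower bound of $\Omega(\sqrt k)$, and Li and Laekhanukit [14] proved one that is polynomial in $n$. Two recent preprints give superpolylogarithmic hardness of approximation for the node-weighted Group Steiner Tree Problem [18] and lower bounds on the size of formulations for directed instances [19]. We restrict neither the number of inequalities nor the complexity of separating them. Moreover, our bounds hold for fixed $k$, where NWDSTP can be solved in polynomial time by dynamic programming in the manner of Dreyfus and Wagner [7].

The size of the numbers in Steiner-type inequalities has also been studied. Fischetti [10] found facets of Steiner arborescence polyhedra with exponentially large coefficients. In contrast, Conforti and Kaibel [6] proved that Steiner cut dominants have integer descriptions whose coefficients and right-hand sides are bounded by a function of the number of terminals. The existence of complicated facets does not by itself say how much is lost by omitting them.

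In this paper we determine this loss for NWDSTP up to a factor of four. Let $\gamma(k,b)$ be the worst-case integrality gap, over instances with $k$ terminals, of the relaxation formed by all valid integer inequalities $a^Ty\ge\beta$ in the node variables with $\beta\le b$. For $b\ge k-1$, this relaxation implies the separator, lifted partition and indegree inequalities considered in [2]. We prove that

$$\frac{k+3}{4}\;\le\;\gamma(k,b)\;\le\;\gamma(k,1)=k-1\qquad\text{for all }k\ge3,\ b\ge1 .$$

Thus no family of integer inequalities whose right-hand sides are bounded by a function of $k$ gives a gap of $o(k)$. The lower bound is our main result. For fixed $k$, and up to an arbitrarily small loss, it even allows right-hand sides that grow like a small power of $n$.

The construction rests on the following picture. In a large $d$-dimensional grid with diagonal edges, an inequality with small right-hand side behaves as if its coefficients were placed on thin walls. A wall with unit normal $\nu$ needs $\|\nu\|_1$ nodes per unit area, and this is also the total rate at which the $d$ axis directions cross it. To the relaxation, the grid therefore offers $d$ connections for the price of one. We make this precise by coarse differentiation, a technique of Eskin, Fisher and Whyte [9]. Arguments of this kind were applied to cut metrics by Lee and Raghavendra [13] and by Cheeger, Kleiner and Naor [4]. We then combine many grids along the subset pattern of Zosin and Khuller [17].

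Section 2 defines the relaxations, and Section 3 treats fractional solutions whose entries are all equal. Section 4 settles the case $b=1$ by adapting known techniques for labeling problems. Section 5 proves the lower bound, and Section 6 lists what remains open.

## 2 Linear programming relaxations

Let $\Gamma_v$ consist of the node $v$ and its neighbors. For a vector $y\in\mathbb R^V$ and $S\subseteq V$, write $y(S)=\sum_{v\in S}y_v$. Let $P$ be the convex hull of the characteristic vectors of the feasible sets. An inequality is *valid* if it holds on $P$. Since $G$ is connected, the all-ones vector $\mathbf 1$ lies in $P$.

A *$u,v$-separator* is a set $S$ such that $u$ and $v$ lie in different components of $G-S$. The formulation of [2] consists of the following inequalities, where $S$ ranges over the $u,v$-separators:

$$
\begin{aligned}
y(S)&\ge y_u+y_v-1 && u,v\in V\setminus T, &&(1)\\
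y(S)&\ge y_u && u\in V\setminus T,\ v\in T, &&(2)\\
y(S)&\ge 1 && u,v\in T, &&(3)\\
y(\Gamma_t)&\ge 1 && t\in T. &&(4)
\end{aligned}
$$

For an arbitrary set $S\subseteq V$, let $t_S$ be the number of components of $G-S$ that contain a terminal, and choose one node $v_i$ from each of the other components. For $v\in S$, let $\deg_S(v)$ be the number of components of $G-S$ adjacent to $v$, and let $H_v$ be the component of $G[S]$ containing $v$. The *lifted partition inequality* of [2] is

$$\sum_{v\in S}\Big(\deg_S(v)-\frac1{|H_v|}\Big)y_v-\sum_i y_{v_i}\;\ge\;t_S-1. \tag{5}$$

The *indegree inequality* of an orientation of $G$ is $\sum_v(\operatorname{indeg}(v)-1)y_v\ge-1$.

**Definition 2.1.** *For an integer $b\ge1$, let $P_b$ be the set of all $y\in[0,1]^V$ that satisfy every valid inequality $a^Ty\ge\beta$ with $a\in\mathbb Z^V$, $\beta\in\mathbb Z$ and $\beta\le b$.*

Let $\mathrm{OPT}$ be the minimum weight of a feasible set. We only consider instances with $\mathrm{OPT}>0$. The *integrality gap* of a relaxation is $\mathrm{OPT}$ divided by the minimum of $c^Ty$ over the relaxation. Thus $\gamma(k,b)$ is the supremum of the gap of $P_b$ over all instances with $k$ terminals.

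**Lemma 2.2.** *If $b\ge k-1$, then every $y\in P_b$ satisfies (1)–(5) and the indegree inequalities.*

*Proof.* Only (5) needs an argument, because its coefficients may be fractional. Choose a node $s_H$ in each component $H$ of $G[S]$. We claim that

$$\sum_{v\in S}\deg_S(v)\,y_v-\sum_H y_{s_H}-\sum_i y_{v_i}\;\ge\;t_S-1 \tag{6}$$

is valid. Let $y$ be the characteristic vector of a feasible set $I$. Form a bipartite graph from the components $H$ of $G[S]$ that meet $I$ and the components $C$ of $G-S$ that meet $I\cup T$. Join $H$ to $C$ if a node of $H\cap I$ has a neighbor in $C$.

This graph is connected, because $I$ is connected and dominates $T$. It has at most $\sum_{v\in S}\deg_S(v)y_v$ edges and at least $t_S+\sum_Hy_{s_H}+\sum_iy_{v_i}$ nodes, which proves (6). Finally, (6) has integer coefficients and right-hand side at most $k-1$, and its average over all choices of the nodes $s_H$ is (5). □

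Unrestricted coefficients make $P_b$ a strong relaxation. If $a^Ty\ge\beta$ is any valid integer inequality with $\beta>b$, then $a^Ty-(\beta-b)y_v\ge b$ is valid for every node $v$. Hence every point of $P_b$ that has an entry equal to $1$ already lies in $P$.

## 3 Basic properties

All our fractional solutions have the form $\theta\mathbf 1$ with $0\le\theta\le1$. Such a vector satisfies every valid inequality $a^Ty\ge\beta$ with $\beta\le0$, since $\theta a(V)\ge\theta\beta\ge\beta$. We next show that negative coefficients can be disregarded as well.

**Lemma 3.1.** *Let $0\le\theta\le1$. Suppose that $\theta a(V)\ge\beta$ for every valid integer inequality $a^Ty\ge\beta$ with $a\ge0$ and $1\le\beta\le b$. Then $\theta\mathbf 1\in P_b$.*

*Proof.* Let $a^Ty\ge\beta$ be a valid integer inequality with $1\le\beta\le b$ that has a negative coefficient. As $a(V)\ge\beta$, it also has a positive one. Take a path with the fewest edges between a node $u$ with $a_u>0$ and a node $w$ with $a_w<0$, over all such pairs. Its inner nodes have coefficient $0$. Let $a'$ arise from $a$ by decreasing $a_u$ by one and increasing $a_w$ by one.

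Let $I$ be feasible. If $u\notin I$ or $w\in I$, then $a'(I)\ge a(I)\ge\beta$. Otherwise the union of $I$ and the path is feasible, and so $\beta\le a(I)+a_w\le a(I)-1=a'(I)$. Hence $a'^Ty\ge\beta$ is valid, and $a'(V)=a(V)$. After finitely many such steps all coefficients are nonnegative, and the hypothesis applies. □

A *round of Chvátal–Gomory cuts* adds to a convex relaxation all inequalities $a^Ty\ge\lceil\beta\rceil$ for which $a$ is integer and $a^Ty\ge\beta$ holds on the relaxation. The next lemma uses the familiar observation that rounding has little effect on large right-hand sides; see [1, 16].

**Lemma 3.2.** *Let $\theta\mathbf 1\in P_b$ and $\theta_r=(1+1/b)^r\theta\le1$. Then $\theta_r\mathbf 1$ lies in the relaxation obtained from $P_b$ by $r$ rounds of Chvátal–Gomory cuts.*

*Proof.* By induction, the relaxation after $r-1$ rounds contains $\theta_{r-1}\mathbf 1$. It is convex and contains $\mathbf 1$, so it contains $\theta_r\mathbf 1$. Let $a^Ty\ge\beta$ hold on it, with $a$ integer. If $\lceil\beta\rceil\le b$, the resulting cut is one of the inequalities defining $P_b$. Otherwise $\beta>b$, and $\theta_ra(V)\ge(1+1/b)\beta>\beta+1>\lceil\beta\rceil$. □

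The gap of the inequalities (1)–(5) alone is not bounded in terms of $k$.

**Example 3.3.** Take three terminals of weight $1$. For each pair of them, add $q$ nodes of weight $0$ that are adjacent to exactly this pair. Every feasible set contains a terminal, so $\mathrm{OPT}\ge1$.

The vector $y=\frac1q\mathbf 1$ has weight $3/q$. It satisfies (1)–(4), and it satisfies (5) whenever $t_S\le1$. If $t_S=3$, then $S=V\setminus T$ and (5) reads $3\ge2$.

If $t_S=2$, choose two terminals in different components of $G-S$. Their $q$ common neighbors form a set $S_0\subseteq S$ and contribute $1$ to (5). The remaining terms are the left-hand side of (5) for $S\setminus S_0$ in the connected graph $G-S_0$. Their sum is therefore positive at $\mathbf 1$, and hence at $y$. Thus (1)–(5) have gap at least $q/3=(n-3)/9$.

## 4 Node-cut inequalities

Call $S\subseteq V$ a *blocking set* if no component of $G-S$ dominates $T$. The *node-cut inequality* $y(S)\ge1$ is valid exactly for these sets. This class includes (3) and (4). It also includes the inequality $y(T)\ge1$ that is missing in Example 3.3.

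Blocking sets are closely related to the hypergraph labeling problem studied by Chekuri and Ene [5]. The following proof uses the rounding of Kleinberg and Tardos [12] in its exponential-clock form; see [3].

**Theorem 4.1.** *If $y\ge0$ satisfies $y(S)\ge1$ for all blocking sets $S$, then $\mathrm{OPT}\le(k-1)\,c^Ty$.*

*Proof.* Let $\ell_t(v)$ be the minimum weight of a path from $v$ to $\Gamma_t$, not counting the weight of $v$. The union of such paths over all $t\in T$ is feasible, so

$$\mathrm{OPT}\le c_v+\sum_{t\in T}\ell_t(v). \tag{7}$$

Draw independent exponential random variables $X_t$, $t\in T$, with mean $1$. Give $v$ the label $t$ if

$$\ell_t(v)/X_t>(\ell_s(v)+c_v)/X_s\qquad\text{for all }s\in T\setminus\{t\}.$$

If $u$ and $v$ are equal or adjacent, then $\ell_t(u)\le\ell_t(v)+c_v$ for every $t$. Such nodes cannot carry different labels $t$ and $s$, since this would give

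$$\frac{\ell_t(u)}{X_t}>\frac{\ell_s(u)+c_u}{X_s}\ge\frac{\ell_s(v)}{X_s}>\frac{\ell_t(v)+c_v}{X_t}\ge\frac{\ell_t(u)}{X_t}.$$

A node $v$ with label $t$ has $\ell_t(v)>0$ and thus lies outside $\Gamma_t$. Consequently, the set $S$ of unlabeled nodes is a blocking set.

Among independent exponential variables, each is the smallest with probability proportional to its rate. So $v$ receives label $t$ with probability $\ell_t(v)/\big(\sum_s\ell_s(v)+(k-1)c_v\big)$. With (7) we get

$$\Pr[v\in S]=\frac{(k-1)c_v}{\sum_s\ell_s(v)+(k-1)c_v}\le\frac{(k-1)c_v}{\mathrm{OPT}}.$$

Hence $1\le\mathbb E\,y(S)\le(k-1)c^Ty/\mathrm{OPT}$. □

This factor is best possible for $b=1$. The counting argument below is the proof of the Simplex-Lattice Coloring Lemma of Mirzakhani and Vondrák [15].

**Theorem 4.2.** *For every $k\ge2$ we have $\gamma(k,1)=k-1$.*

*Proof.* By Theorem 4.1, it remains to prove the lower bound for $k\ge3$. Let $W_m=\{x\in\mathbb Z_{\ge0}^k\mid\sum_ix_i=m\}$, and join two points if their difference has the form $e_i-e_j$. Add $k$ terminals, where the $i$-th is adjacent to the points with $x_i=0$. Points have weight $1$ and terminals have weight $m+1$.

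For a connected set $I\subseteq W_m$, consider $\sum_i\min_{x\in I}x_i$. It equals $m$ for a single point, drops by at most one when a neighboring point is added, and equals $0$ if $I$ is feasible. Hence $\mathrm{OPT}\ge m+1$.

Let $a^Ty\ge1$ be valid with $a\ge0$ integer. For each component formed by the points with coefficient $0$, there is an index $i$ such that $x_i\ge1$ throughout the component. Map its points to $W_{m-1}$ by $x\mapsto x-e_i$. The resulting map is injective, since two distinct points with the same image would be adjacent and use different indices. Therefore

$$a(V)\ge|W_m|-|W_{m-1}|=\frac{k-1}{m+k-1}\,|W_m|=:\frac1\theta .$$

By Lemma 3.1, $\theta\mathbf 1\in P_1$. Since $|W_m|\ge m^2/2$, its weight is $\theta\big(|W_m|+k(m+1)\big)=(1+o(1))\,m/(k-1)$ as $m\to\infty$. □

## 5 Inequalities with bounded right-hand side

We first prove an inequality for distances in a weighted grid, and then build our instances from such grids.

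### 5.1 Distances on a torus

Let $d\ge1$ and $m=6^p$ with $p\ge1$. The *torus* is the graph on $Z=(\mathbb Z/m\mathbb Z)^d$ in which two distinct nodes are adjacent if their difference lies in $\{-1,0,1\}^d$. We write $\|w\|$ for the maximum norm of $w\in\mathbb Z^d$.

Fix an integer $b\ge1$ and a vector $a\in\mathbb Z_{\ge0}^Z$, and put

$$\bar a=a(Z)/m^d,\qquad\Lambda=\log_2(12b).$$

Give each edge $xx'$ the length $(a_x+a_{x'})/2$. Let $D(x,x')$ be the minimum of $b$ and the shortest path distance between $x$ and $x'$. Then $D$ is a pseudometric whose nonzero values lie in $[\frac12,b]$.

In expectations, $x$ denotes a uniformly random node of $Z$. Translating a fixed walk of $\|w\|$ steps shows that

$$\mathbb E\,D(x,x+w)\le\|w\|\,\bar a\qquad\text{for all }w\in\mathbb Z^d. \tag{8}$$

In particular, $\sum_{i=1}^d\mathbb E\,D(x,x+Le_i)\le dL\bar a$. Our aim is to remove the factor $d$ at a suitable scale $L$. We first show that, at most scales, three nearby nodes are rarely pairwise far apart with respect to $D$. Define

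$$
\begin{aligned}
\sigma(x_1,x_2,x_3)&=\min\{D(x_1,x_2),D(x_2,x_3)\},\\
\tau(x_1,x_2,x_3)&=\min\{D(x_1,x_2),D(x_2,x_3),D(x_1,x_3)\}.
\end{aligned}
$$

**Lemma 5.1.** *Let $x_1,x_2,x_3,x_1',x_2',x_3',g\in Z$, with indices taken modulo $3$. Let $s$ be the largest of the six numbers $\sigma(x'_{i-1},x_i,x'_{i+1})$ and $\sigma(x_i,g,x_i')$, $i=1,2,3$. Then $\tau(x_1,x_2,x_3)\le4s$.*

*Proof.* Suppose that $x_1,x_2,x_3$ have pairwise distances greater than $4s$. Each $x_i$ is within distance $s$ of some $x'_{\pi(i)}$. The map $\pi$ is injective and hence a permutation.

For each $i$, the node $g$ is within distance $s$ of $x_i$ or $x_i'$, and so within distance $2s$ of $x_i$ or $x_{\pi^{-1}(i)}$. But only one of the nodes $x_1,x_2,x_3$, say $x_{i_0}$, can be within distance $2s$ of $g$. Thus all three indices $i$ lie in $\{i_0,\pi(i_0)\}$, which is impossible. □

**Lemma 5.2.** *If $u,v\in\mathbb Z^d$ and $\|u\|,\|v\|\le R$, then*

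$$\sum_{j\ge1}6^{-j}\,\mathbb E\,\tau(x,\,x+6^ju,\,x+6^jv)\;\le\;96\,R\Lambda\bar a .$$

*Proof.* Let $\Phi(s)=s\log_2(6b/s)$ and $\Phi(0)=0$. This function is increasing on $[0,2b]$, and $\Phi(s)\le\Lambda s$ for every value $s$ of $D$. For $s,s'>0$ we have

$$\Phi(s)+\Phi(s')-\Phi(s+s')=s\log_2\frac{s+s'}{s}+s'\log_2\frac{s+s'}{s'}\ge\min\{s,s'\}.$$

Together with the triangle inequality, this gives for any three nodes

$$0\le\sigma(x_1,x_2,x_3)\le\Phi(D(x_1,x_2))+\Phi(D(x_2,x_3))-\Phi(D(x_1,x_3)). \tag{9}$$

Put $\psi(w)=\mathbb E\,\Phi(D(x,x+w))$. By (9), $\psi$ is subadditive, and by (8), $0\le\psi(w)\le\Lambda\|w\|\bar a$. For $r\in\{2,3\}$, (9) yields

$$\mathbb E\,\sigma(x,x+rw,x+6w)\le\psi(rw)+\psi((6-r)w)-\psi(6w)\le6\psi(w)-\psi(6w).$$

Apply this to $6^{j-1}w$ and multiply by $6^{-j}$. The right-hand sides telescope, so

$$\sum_{j\ge1}6^{-j}\,\mathbb E\,\sigma(x,\,x+r6^{j-1}w,\,x+6^jw)\le\psi(w)\le\Lambda\|w\|\bar a. \tag{10}$$

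Now let $(u_1,u_2,u_3)=(0,u,v)$. For each $j\ge1$, apply Lemma 5.1 to

$$x_i=x+6^ju_i,\qquad x_i'=x+6^j(u_{i-1}+u_{i+1}-u_i),\qquad g=x+2\cdot6^{j-1}(u+v).$$

Each of the six triples in that lemma is a translate of a triple in (10). For $(x'_{i-1},x_i,x'_{i+1})$, take $r=3$ and $w=2(u_{i-1}-u_{i+1})$. For $(x_i,g,x_i')$, take $r=2$ and $w=u_{i-1}+u_{i+1}-2u_i$. In all cases $\|w\|\le4R$. Bounding the maximum of the six numbers by their sum, we obtain the bound $4\cdot6\cdot4R\Lambda\bar a$. □

The diagonal edges enter through the next lemma. For an integer $M\ge6$, let

$$Q=\{0,\dots,M-1\}^d,\qquad Q'=\{-2,\dots,M+1\}^d\setminus\{2,\dots,M-3\}^d,$$

and put $\alpha(x)=M^{-d}\sum_{\xi\in Q}a_{x+\xi}$ and $\alpha'(x)=M^{-d}\sum_{\xi\in Q'}a_{x+\xi}$. For a function $F$ on $Z$, write $\partial_iF(x)=F(x+e_i)-F(x)$.

**Lemma 5.3.** *Let $f:Z\to\mathbb R$ satisfy $|f(x)-f(x')|\le D(x,x')$ for all $x,x'$, and let $F(x)=M^{-d}\sum_{\xi\in Q}f(x+\xi)$. Then, for every $x\in Z$,*

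$$\sum_{i=1}^d|\partial_iF(x)|\le\alpha(x)+(d+1)\alpha'(x).$$

*Proof.* Let $g\in\{-1,0,1\}^d$. Along an edge, $f$ changes by at most the mean of the two coefficients at its ends. Since $Q+g\subseteq Q\cup Q'$, it follows that

$$|F(x+g)-F(x)|\le\alpha(x)+\alpha'(x). \tag{11}$$

In the difference $\partial_iF(x+g)-\partial_iF(x)$, the terms $M^{-d}\partial_if(x+\xi)$ cancel unless $\xi$ lies in the symmetric difference of $Q$ and $Q+g$. For such $\xi$, both $\xi$ and $\xi+e_i$ lie in $Q'$. Hence

$$|\partial_iF(x+g)-\partial_iF(x)|\le\alpha'(x). \tag{12}$$

Now choose $g\in\{-1,1\}^d$ with $g_i\,\partial_iF(x)=|\partial_iF(x)|$ for all $i$. Walk from $x$ to $x+g$, changing one coordinate at a time. By (12), the $i$-th step increases $F$ by at least $|\partial_iF(x)|-\alpha'(x)$. Summing over the steps and applying (11) proves the claim. □

**Theorem 5.4.** *For every $d\ge1$ and $0<\varepsilon<1$ there is a constant $C=C(d,\varepsilon)$ with the following property. If $m=6^p$ with $p\ge C\log_2(12b)$, then for every $a\in\mathbb Z_{\ge0}^Z$ there is a divisor $L$ of $m$ with $d/\varepsilon\le L\le\varepsilon m$ and*

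$$\sum_{i=1}^d\mathbb E\,D(x,x+Le_i)\le(1+\varepsilon)L\bar a .$$

*Proof.* Since $|Q'|=(M+4)^d-(M-4)^d$, we can choose $M$ to be a power of $6$ that is so large that

$$\Big(1+\frac1M\Big)^d\Big(1+(d+1)\frac{|Q'|}{M^d}\Big)+\frac{8d}M\le1+\varepsilon. \tag{13}$$

The proof has three parts. We choose the scale, replace $D$ by a real-valued function, and then apply Lemma 5.3.

*Choice of the scale.* Let $z\in Z$ and $\zeta\in\{0,\dots,M^2-1\}^d$ be uniform and independent. For $h=6^j$, put

$$\Theta(h)=\sum_{i=1}^d\mathbb E\,\tau\big(z,\ z+h\zeta,\ z+h(\zeta+Me_i)\big).$$

Lemma 5.2 with $R=2M^2$ gives $\sum_{j\ge1}6^{-j}\Theta(6^j)\le192\,dM^2\Lambda\bar a$.

At least $p-\log_6(M^2/\varepsilon)$ powers $h$ of $6$ satisfy $M\le h\le\varepsilon m/M$. If $C$ is large enough, this number is at least $192M^2\Lambda$. One of these powers then satisfies $\Theta(h)\le dh\bar a$. We fix it and put $L=Mh$. Then $L\le\varepsilon m$, $L$ divides $m$, and $L\ge M\ge d/\varepsilon$ by (13).

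*Reduction to a real-valued function.* Let $\zeta'\in\{0,\dots,h-1\}^d$ be uniform and independent of $z$ and $\zeta$. Then $w=h\zeta+\zeta'$ is uniform in $B=\{0,\dots,ML-1\}^d$, and $x=z+w$ is uniform in $Z$.

Moving one argument of $\tau$ changes its value by at most the $D$-distance moved. So (8), applied to the shift $\zeta'$, gives

$$\sum_i\mathbb E\,\tau(z,x,x+Le_i)\le\Theta(h)+2dh\bar a\le3dh\bar a. \tag{14}$$

Let $f_z=D(z,\cdot)$. For any nodes $x,x'$ we have

$$D(x,x')\le|f_z(x)-f_z(x')|+2\tau(z,x,x'). \tag{15}$$

This is clear if $\tau(z,x,x')=D(x,x')$. Otherwise the right-hand side equals $D(z,x)+D(z,x')$.

Let $F_z$ be the average of $f_z$ defined in Lemma 5.3. We have $|f_z(x)-F_z(x)|\le M^{-d}\sum_{\xi\in Q}D(x,x+\xi)$. By (8), the expectation of this bound is at most $M\bar a\le h\bar a$, and the same holds at $x+Le_i$. With (14) and (15) we obtain

$$\sum_i\mathbb E\,D(x,x+Le_i)\le\sum_i\mathbb E\,|F_z(x+Le_i)-F_z(x)|+8dh\bar a. \tag{16}$$

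*Summation.* Fix $z$, and split each difference $F_z(z+w+Le_i)-F_z(z+w)$ into $L$ unit steps. Each step has the form $\partial_iF_z(z+w')$ with $w'\in B'=\{0,\dots,(M+1)L-1\}^d$. As $w$ ranges over $B$, each pair $(i,w')$ occurs at most $L$ times. By Lemma 5.3,

$$\frac1{|B|}\sum_{w\in B}\sum_i|F_z(z+w+Le_i)-F_z(z+w)|\le\frac L{|B|}\sum_{w'\in B'}\big(\alpha(z+w')+(d+1)\alpha'(z+w')\big).$$

The average of the right-hand side over $z$ equals

$$L\bar a\,\Big(1+\frac1M\Big)^d\Big(1+(d+1)\frac{|Q'|}{M^d}\Big).$$

Since $8dh\bar a=(8d/M)L\bar a$, the theorem follows from (16) and (13). □

### 5.2 The instances

Let $T$ be a set of $k\ge3$ terminals and let $d=\lfloor k/2\rfloor+1$, so that $2\le d<k$. Let $0<\varepsilon<1/4$ and $m=6^p\ge1/\varepsilon$, and put

$$\lambda=\lfloor\varepsilon m\rfloor,\qquad\omega=m/2-\lambda,\qquad N=2m^{d-1}.$$

The graph has three kinds of nodes, and only the edges listed below.

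- **Tori.** For each $K\subseteq T$ with $|K|=d$, there is a torus $Z_K$ whose coordinates are indexed by $K$. Its nodes have weight $1$. For $t\in K$ we define two disjoint slabs
$$\mathrm{In}(K,t)=\{x\in Z_K\mid x_t\in\{0,\dots,\lambda-1\}\},\qquad\mathrm{Out}(K,t)=\mathrm{In}(K,t)+\tfrac m2e_t .$$
- **Terminals.** Each terminal $t$ has weight $k\omega$ and is adjacent to all nodes of $\mathrm{Out}(K,t)$, for every $K\ni t$.
- **Hubs.** For each $J\subseteq T$ with $|J|=d-1$, there are $N$ hubs of *type* $J$, each of weight $\omega$. Such a hub is adjacent to the terminals in $J$ and to all nodes of $\mathrm{In}(J\cup\{t\},t)$, for every $t\in T\setminus J$.

The graph is connected, because any two terminals are adjacent to a common torus, and every torus and every hub is adjacent to a terminal.

**Lemma 5.5.** *In this instance, $\mathrm{OPT}\ge(k-d+2)\,\omega$.*

*Proof.* Let $I$ be feasible. If $I$ contains a terminal, its weight is at least $k\omega$ and we are done. So assume that it does not. A single torus dominates only $d<k$ terminals, so $I$ contains $s\ge1$ hubs. Let $T'$ be the union of their types.

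Since $I$ is connected, its hubs can be ordered so that each hub after the first shares an adjacent torus $Z_K$ with an earlier hub. The types of these two hubs are $(d-1)$-subsets of the $d$-set $K$. Hence each hub after the first adds at most one terminal to $T'$, and $|T'|\le d+s-2$.

Delete the hubs from $G[I]$ and let $X$ be a remaining component. It lies in some torus $Z_K$ and is adjacent to a hub of $I$, say of type $K\setminus\{t\}$. Thus $X$ meets $\mathrm{In}(K,t)$, and $t$ is the only terminal outside $T'$ that $X$ can dominate. If $X$ dominates $t$, it also meets $\mathrm{Out}(K,t)$. In that case $|X|\ge\omega$, because $x_t$ changes by at most one along an edge.

Every terminal outside $T'$ therefore needs a component of its own, of weight at least $\omega$. So $c(I)\ge s\omega+(k-|T'|)\omega\ge(k-d+2)\omega$. □

**Lemma 5.6.** *If $p\ge C(d,\varepsilon)\log_2(12b)$, then $\theta\mathbf 1\in P_b$ for*

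$$\theta=\frac{1+2\varepsilon}{N\binom k{d-1}} .$$

*Proof.* We apply Lemma 3.1. Let $a^Ty\ge\beta$ be a valid integer inequality with $a\ge0$ and $1\le\beta\le b$. For $t\in K$, consider the smallest coefficient sum of a path in $Z_K$ from $\mathrm{In}(K,t)$ to $\mathrm{Out}(K,t)$. Let $\rho(K,t)$ be the minimum of this number and $b$.

A hub $u$ of type $J$, together with one such path in $Z_{J\cup\{t\}}$ for each $t\in T\setminus J$, forms a feasible set. Since $\beta\le b$, truncation at $b$ preserves the resulting inequality

$$a_u+\sum_{t\in T\setminus J}\rho(J\cup\{t\},t)\ge\beta .$$

Summing over the set $U$ of all hubs gives

$$a(U)+N\sum_K\sum_{t\in K}\rho(K,t)\;\ge\;\beta N\binom k{d-1}. \tag{17}$$

Fix $K$. Let $D$ and $\bar a$ be defined by the restriction of $a$ to $Z_K$, and take $L$ from Theorem 5.4. For $x\in Z_K$ and $t\in K$, consider the cyclic sequence $x^j=x+jLe_t$, $0\le j\le m/L$. Since $L\le\lambda$, it contains a node $x^-\in\mathrm{In}(K,t)$ and a node $x^+\in\mathrm{Out}(K,t)$. By the definition of the edge lengths,

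$$\rho(K,t)\le D(x^-,x^+)+\tfrac12(a_{x^-}+a_{x^+}).$$

The triangle inequality along both arcs of the cycle between $x^-$ and $x^+$ now yields

$$2\rho(K,t)\le\sum_{j=0}^{m/L-1}\big(D(x^j,x^{j+1})+a_{x^j}\big).$$

We average over $x$ and sum over $t\in K$. By Theorem 5.4,

$$2\sum_{t\in K}\rho(K,t)\le\frac mL\big((1+\varepsilon)L\bar a+d\bar a\big)\le(1+2\varepsilon)\,m\bar a .$$

As $N=2m^{d-1}$, this says that $N\sum_{t\in K}\rho(K,t)\le(1+2\varepsilon)\,a(Z_K)$. Hence the left-hand side of (17) is at most $(1+2\varepsilon)a(V)$, and $\theta a(V)\ge\beta$. □

We can now prove the main result.

**Theorem 5.7.** *For every $k\ge3$ and $\varepsilon>0$ there is a $\delta>0$ such that the following holds. There are instances with $k$ terminals, positive weights and arbitrarily large $n$ on which $P_b$, for $b=\lfloor n^\delta\rfloor$, has integrality gap at least*

$$\frac{k+3}4-\varepsilon .$$

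*This remains true after $\lfloor\sqrt b\rfloor$ rounds of Chvátal–Gomory cuts are applied to $P_b$.*

*Proof.* Carry out the construction with a small parameter $\varepsilon_0$ in place of $\varepsilon$. Let $C=C(d,\varepsilon_0)$ and $\delta=1/(6Ck)$, and let $p$ tend to infinity.

Since $d<k$, we have $n\le m^k$ for large $p$. Hence $\log_2(12b)\le4+3\delta kp$, and $C\log_2(12b)\le4C+p/2\le p$ for large $p$. By Lemma 5.6, $\theta\mathbf 1\in P_b$. Using $\omega\le m/2$ and $\binom kd/\binom k{d-1}=(k-d+1)/d$, we find that its weight is

$$\theta\Big(\omega N\binom k{d-1}+m^d\binom kd+k^2\omega\Big)\le(1+2\varepsilon_0)\Big(\frac m2\cdot\frac{k+1}d+k\Big).$$

By Lemma 3.2, the Chvátal–Gomory rounds increase this upper bound by a factor of at most $(1+1/b)^{\sqrt b}=1+o(1)$. The lemma applies for large $p$ because $\theta$ tends to $0$.

By Lemma 5.5, $\mathrm{OPT}\ge(k-d+2)(1-2\varepsilon_0)\,m/2$. The gap is therefore at least

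$$(1-o(1))\,\frac{1-2\varepsilon_0}{1+2\varepsilon_0}\cdot\frac{d(k-d+2)}{k+1}.$$

Finally, $d(k-d+2)=\lfloor(k+2)^2/4\rfloor\ge(k+1)(k+3)/4$. Choosing $\varepsilon_0$ small enough completes the proof. □

The sets $P_b$ shrink as $b$ grows, so Theorems 4.2 and 5.7 give the bounds stated in the introduction.

**Corollary 5.8.** *For all $k\ge3$ and $b\ge1$ we have $(k+3)/4\le\gamma(k,b)\le k-1$.*

## 6 Conclusion

We have determined, up to a factor of four, how well NWDSTP with nonnegative weights can be approximated by integer inequalities in the node variables whose right-hand sides are bounded by a function of $k$. The separator and lifted partition inequalities of [2] leave a gap that is linear in $n$, already for three terminals. Adding all node-cut inequalities reduces the gap to at most $k-1$. For $k\ge3$, no further family of this kind brings the worst case below $(k+3)/4$.

Several questions remain open. We do not know the exact value of $\gamma(k,b)$ for $k\ge3$ and $b\ge2$; for three terminals it lies between $3/2$ and $2$. Our instances have size at least exponential in $k$, and we have not tried to optimize the exponent $\delta$. Finally, the lower bound does not cover extended formulations or branching on a root node. It would be interesting to know how much these devices gain when only inequalities with small coefficients are used.
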